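\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\I}{\mathbf{I}_n}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
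\newcommand{\cC}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{Finite-Sample Inference in High Dimensions\\ with the Bracketed Penalized Score Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized score test of Voorman, Shojaie and Witten asks whether a feature is correlated with the residuals from a lasso regression on the other features. Its normal reference distribution was derived under conditions on the unknown mean that force the lasso to select a non-random model. In this paper, we test the same hypothesis without these conditions. From $O(\log n)$ refits to perturbed outcomes, we compute an interval that contains, with prescribed probability, an exactly normal version of the score statistic. If the errors are Gaussian and a bound on their variance is known, the resulting test is valid in finite samples for every design, mean, tuning parameter and convex penalty. For the lasso, we also prove the original limit theorem under weaker conditions, which allow selection to fail, and we give conditions under which the interval collapses onto the original statistic. When the variance is known, we bound the length of the interval in every design in terms of the disagreement between two lasso fits, and we show that no valid test improves on the resulting detection rate in the worst case.
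\end{abstract}

\noindent\textbf{\textit{Keywords---}} data fission, lasso, non-regular inference, score test, uniform validity

\section{Introduction}\label{sec:intro}

Consider an outcome $\y\in\mathbb{R}^n$, a feature $\x\in\mathbb{R}^n$ that we would like to test, and a matrix $\Z\in\mathbb{R}^{n\times(d-1)}$ of features for which we would like to adjust. We treat the features as fixed and write
\[
\y=\bmu+\beps,
\]
where the errors are independent with mean zero and variance $\sigma^2>0$. The linear model $\bmu=\alpha\x+\Z\boldsymbol{\beta}$ is the leading example. Since least squares adjustment breaks down when $d$ is large, \citet{VSW} adjust by penalized regression. They compute a lasso estimate $\hat\bb^0_\lambda$ from $\y$ and $\Z$, and use the statistic $T_\lambda=\x^T(\y-\Z\hat\bb^0_\lambda)/\sqrt n$ to test $H_{0,\lambda}:a_\lambda=0$. Here
\begin{equation}\label{eq:target}
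(a_\lambda,\bb_\lambda)\in\argmin_{a,\bb}\left\{\frac1{2n}\|\bmu-a\x-\Z\bb\|_2^2+\lambda J(\bb)\right\},
\end{equation}
with $J(\bb)=\|\bb\|_1$. Their main result, Proposition~3, is that under $H_{0,\lambda}$
\begin{equation}\label{eq:VSW}
\frac{T_\lambda}{\sigma\sqrt{\x^T(\I-\bP_\A)\x/n}}\rightarrow_d N(0,1),
\end{equation}
where $\bP_\A$ projects onto the columns of $\Z$ in $\A=\supp(\bb_\lambda)$. It assumes that every feature is well separated from the lasso threshold, so that the selected set equals $\A$ with probability tending to one. They observe that the approximation deteriorates near the threshold, an instance of the phenomenon studied by \citet{LP}. In fact the type-I error can tend to one, even with their conservative variance estimate (Section~\ref{sec:sharp}).

Subsequently, \citet{ZWS} gave other conditions under which the lasso selects the same set as its noiseless counterpart, and used them to justify classical inference in the selected model. Their work is the closest successor to \eqref{eq:VSW} that we know of. However, it too requires a separation from the threshold that depends on the unknown mean.

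Much more is known about other targets. Debiasing gives inference on the unpenalized coefficient $\alpha$ under sparsity \citep{ZZ} or Gaussian designs \citep{BZ,CMW}, and the $\ell$-test of \citet{SJ} is exact for $\alpha$ in Gaussian linear models with $d<n$. \citet{Lee}, \citet{RY} and \citet{PPW} treat unpenalized coefficients in a selected model. In least squares regression, such a coefficient is a linear function of $\bmu$ once the model is given. In contrast, $a_\lambda$ is only piecewise linear in $\bmu$, and we do not know on which piece $\bmu$ lies.

Alternatively, one could use a general method for non-regular problems. Maximizing a $p$-value over a confidence set for the nuisance parameter \citep{BB} would here involve a search over plausible lasso models, of which there can be exponentially many. The sample-splitting constructions of \citet{WRB} and \citet{TK} need no regularity of the estimator. However, they are built around a set for the whole parameter vector, and are not designed to recover the one-dimensional critical value in \eqref{eq:VSW} when that value is correct.

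In this paper, we propose the \emph{bracketed penalized score test}. It keeps the penalty and the hypothesis of \citet{VSW}, and replaces their assumptions on the design and the mean with a computable bound on the error in \eqref{eq:VSW}. To our knowledge, it is the first test of $H_{0,\lambda}$ shown to be valid in finite samples for all designs and means, and also to agree asymptotically with the original test in regular cases.

We define the test and state our main result in Section~\ref{sec:method}. Section~\ref{sec:lasso} concerns the lasso. There we weaken the conditions for \eqref{eq:VSW}, compare the two tests, bound the cost of bracketing (Section~\ref{sec:width}), and show that this cost cannot be avoided (Section~\ref{sec:sharp}). Section~\ref{sec:ext} covers extensions and Section~\ref{sec:disc} covers limitations. Proofs are in the Appendix.

\section{The bracketed penalized score test}\label{sec:method}

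We take $n,d\ge2$, $\lambda>0$ and $\bmu\in\mathbb{R}^n$ to be arbitrary. The feature $\x$ and the columns $\z_j$ of $\Z$ have squared norm $n$, and $\w=\x/\sqrt n$. We write $\|\cdot\|$ for the Euclidean norm and $\bP_\M$ for the projection onto the span of $\Z_\M$. Let $J$ be a finite convex function for which a minimizer
\[
\hat\bb(\bv)\in\argmin_{\bb}\left\{\|\bv-\Z\bb\|^2/(2n)+\lambda J(\bb)\right\}
\]
exists for every $\bv\in\mathbb{R}^n$; ties are broken measurably. The residual $R(\bv)=\bv-\Z\hat\bb(\bv)$ is the same for all minimizers. Set
\[
T(\bv)=\w^TR(\bv),\qquad T_\lambda=T(\y),\qquad t_\lambda=T(\bmu).
\]
By the optimality conditions, \eqref{eq:target} has a solution with $a_\lambda=0$ exactly when $t_\lambda=0$. We therefore identify $H_{0,\lambda}$ with $t_\lambda=0$.

The procedure takes three non-random inputs: a bound $\nu\ge\sigma$, a fraction $f\in(0,1/3]$ of the information to be spent on a pilot fit, and a failure probability $\gamma\in(0,1)$. We set $\omega=f$, except that $\omega=0$ may be used when $\nu=\sigma$ is known. Define $\nu_1^2=2\nu^2/(1-f)$ and
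\[
\cS=\{0\}\cup\{\pm2^j\nu:1\le j\le\lceil2\log_2n\rceil\},\qquad
c_s=2\nu_1^2\log\frac{5(1+|s|/\nu)}{\gamma}.
\]
There are four steps.
\begin{enumerate}
\item Draw $\bxi_0,\bxi\sim N_n(0,\nu^2\I)$, independently of each other and of $\y$, and form
\[
\y_0=\y+\sqrt{\tfrac{1-f}{f}}\,\bxi_0,\quad
\bar\y=\y-\sqrt{\tfrac{f}{1-f}}\,\bxi_0,\quad
\y_1=\bar\y+\frac{\bxi}{\sqrt{1-f}},\quad
\y_2=\bar\y-\frac{\bxi}{\sqrt{1-f}}.
\]
\item Let $\bP$ project onto the columns selected by the pilot fit $\hat\bb(\y_0)$. Define the reflection $\bH=2\bP-\I$ and the map $G(\bv)=\bP\bv-\Z\hat\bb(\bv)$.
\item For $s\in\cS$ and $k,l\in\{0,1,2\}$, refit to $\y_k(s)=\y_k+s\bH\w$, and compute
\begin{align*}
S_k(s)&=T(\y_k(s))+s\,\w^T(\I-\bP)\w,\\
\Delta_{kl}(s)&=(\y_k-\y_l)^T\bH\{G(\y_k(s))-G(\y_l(s))\}.
\end{align*}
Put $\bar S=(S_1+S_2)/2$ and $\Delta=\Delta_{12}+\omega(\Delta_{01}+\Delta_{02})$. Each $\Delta_{kl}$ is non-negative, by Lemma~\ref{lem:firm}.
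\item Let $I_s$ be the closed interval with endpoints
\[
\bar S(s)-s\ \pm\ \left\{\sqrt{s^2+\Delta(s)+c_s}+\omega|S_0(s)-\bar S(s)|\right\}.
\]
The \emph{bracket} is $[T^-,T^+]=\bigcap_{s\in\cS}I_s$. The test statistic $\tilde T_\lambda$ is the point of the bracket nearest to zero.
\end{enumerate}
In all, $O(\log n)$ penalized regressions are needed. Our main result is the following.

\begin{proposition}\label{prop:main}
Let $\x,\Z,\bmu,\lambda$ and the convex penalty $J$ be arbitrary.
\begin{itemize}
\item[(a)] The bracket always contains $T(\bar\y)$. When $\omega=f$, it also always contains $T_\lambda$.
\item[(b)] Suppose $\beps\sim N_n(0,\sigma^2\I)$. There are a constant $\sigma_*^2\in[\sigma^2,\sigma^2/(1-f)]$ and a random variable $T^*$ such that
\[
T^*\mid\y_0\sim N\left(t_\lambda,\ \sigma_*^2\,\x^T(\I-\bP)\x/n\right)
\quad\text{and}\quad
\Pr(T^-\le T^*\le T^+)\ge1-\gamma.
\]
Consequently, under $H_{0,\lambda}$ and for every $z>0$,
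\begin{equation}\label{eq:level}
\Pr\left(|\tilde T_\lambda|>z\,\sigma\sqrt{\frac{\x^T(\I-\bP)\x}{n(1-f)}}\right)\le2\Phi(-z)+\gamma.
\end{equation}
\end{itemize}
\end{proposition}

With $\omega=f$, this is a finite-sample form of \eqref{eq:VSW}. With probability at least $1-\gamma$, the original statistic differs from a conditionally normal variable by at most the observed number $T^+-T^-$.

The bracketed test rejects on the event in \eqref{eq:level}. Since the bracket does not involve $\sigma$, we may insert any estimate $\hat\sigma$ in the critical value. The level is then at most $2\Phi(-\theta z)+\gamma+\Pr(\hat\sigma<\theta\sigma)$ for each $\theta\in(0,1]$. The choice $\hat\sigma=\nu$ preserves \eqref{eq:level} exactly.

\subsection{Why does the bracket work?}

We can write $t_\lambda=\w^T(\I-\bP)\bmu+\w^TG(\bmu)$. Given the pilot, the first term is linear in $\bmu$ and easy to estimate. The difficulty lies in the shrinkage term $G(\bmu)$. For the lasso, $G$ is constant over outcomes that yield the signed support of the pilot, but $\bmu$ need not be such an outcome.

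What holds in every case is the inequality
\begin{equation}\label{eq:firm}
\|G(\bv)-G(\bv')\|^2\le(\bv-\bv')^T\bH\{G(\bv)-G(\bv')\}.
\end{equation}
For $\be_k=G(\y_k(s))-G(\bmu)$, it reads $\|\be_k\|^2-s\w^T\be_k\le(\y_k-\bmu)^T\bH\be_k$. Thus the shift along $\bH\w$ magnifies the one component of $\be_k$ that matters. Suppose $\nu=\sigma$, so that $\y_0,\y_1,\y_2$ are independent. In the factor $\y_1-\bmu$ we can replace $\bmu$ by $\y_2$, and in $\y_2-\bmu$ by $\y_1$. This costs a normal variable with standard deviation $\nu_1\|\be_k\|$, which $\|\be_k\|^2$ absorbs. On adding the two inequalities, the unknown $G(\bmu)$ cancels on the right, leaving the observable $\Delta_{12}(s)$. No union bound over features or models is involved.

Several ingredients are borrowed. Splitting a Gaussian vector by adding and subtracting noise appears in \citet{RV}, \citet{RY} and \citet{Leiner}. Conditioning on one part of the data to normalize a cross term is the device of \citet{KR} and \citet{TK}, and the additive allowance $\gamma$ follows \citet{BB}. Inequality \eqref{eq:firm} restates the firm nonexpansiveness of proximal maps \citep{Moreau}, and our way of averaging it is modeled on an inequality of \citet{Zar}. Our contribution is to combine these with the reflected shift, so as to bound the non-linear part of a single score, and to do so when the three copies are dependent because $\sigma<\nu$.

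\section{The bracketed test with the lasso penalty}\label{sec:lasso}

We now take $J(\bb)=\|\bb\|_1$, and ask when the bracket is short. We begin with an asymptotic result, in which $\x,\Z,\bmu,d$ and $\lambda$ may all depend on $n$.

Let $\bb^0=\hat\bb(\bmu)$, which is $\bb_\lambda$ under $H_{0,\lambda}$. Let $\A=\supp(\bb^0)$, $q=|\A|$ and $\btau=\Z^TR(\bmu)/(n\lambda)$. We allow a non-random set $\B$ of \emph{borderline} features, which may lie arbitrarily close to the threshold and need not be known. Put $\cC=\A\setminus\B$ and $\F=\A\cup\B$, and define
\[
b_*=\min_{j\in\cC}|b^0_j|,\qquad \delta_*=\min_{j\notin\F}(1-|\tau_j|),\qquad \Lambda=\Lambda_{\min}(\Z_\F^T\Z_\F/n),
\]
where a minimum over the empty set is $+\infty$. The first two conditions concern the errors.
\begin{itemize}
\item[({\bf B1})] The $\epsilon_i$ are independent draws from a fixed sub-Gaussian distribution with mean zero and variance $\sigma^2$.
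\item[({\bf B2})] The vector $\br=(\I-\bP_\A)\x$ is non-zero. Either the errors are Gaussian or $\|\br\|_\infty/\|\br\|\to0$.
\end{itemize}
The next two concern the features outside and inside $\B$, respectively.
\begin{itemize}
\item[({\bf B3})] We have $\Lambda,\delta_*>0$ and
\[
\Gamma_n\equiv\frac{\log(q+2)+|\B|}{n\Lambda b_*^2}+\frac{\log d+|\B|}{n\lambda^2\delta_*^2}\to0.
\]
\item[({\bf B4})] $|\B|\cdot\x^T(\bP_\F-\bP_\cC)\x\,/\,\x^T(\I-\bP_\A)\x\to0$.
\end{itemize}
Condition ({\bf B4}) permits many borderline features, as long as together they explain little of $\x$ beyond what $\Z_\cC$ explains. To compare the two tests we need one more condition.
\begin{itemize}
\item[({\bf B5})] The quantity $\x^T(\I-\bP_\A)\x/n$ is bounded away from zero, and $|\B|\zeta_n\to0$, where $\zeta_n^2=(n\Lambda b_*^2)^{-1}+(n\lambda^2\delta_*^2)^{-1}$.
\end{itemize}

\begin{proposition}\label{prop:clt}
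Assume ({\bf B1})--({\bf B4}).
\begin{itemize}
\item[(a)] We have
\[
\frac{T_\lambda-t_\lambda}{\sigma\sqrt{\x^T(\I-\bP_\A)\x/n}}\rightarrow_dN(0,1),
\]
and the same holds with $\supp(\hat\bb(\y))$ in place of $\A$.
\item[(b)] Assume also ({\bf B5}). Let $\nu$ be fixed, let $f\to0$ with $\Gamma_n/f\to0$, and let $\gamma$ be fixed or tend to zero slowly enough. Then
\[
T^\pm=T_\lambda+o_p(1)\qquad\text{and}\qquad\frac{\x^T(\I-\bP)\x}{\x^T(\I-\bP_\A)\x}\rightarrow_p1.
\]
\end{itemize}
\end{proposition}

Part (a) contains \eqref{eq:VSW}, since conditions (A1)--(A6) of \citet{VSW} imply ({\bf B1})--({\bf B4}) with $\B=\emptyset$. (When $q=1$, their factor $\log q$ must be read as a positive constant.) Already with $\B=\emptyset$, we drop their condition (A4) on the correlation between active and inactive features, as well as the boundedness of $\Z$, and we remove a factor of $q$ from their condition on the smallest coefficient. These gains come from the primal-dual witness argument of \citet{Wain}. With $\B\neq\emptyset$, the selected set need not converge at all.

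Under the conditions of part (b), the original and bracketed tests have the same limiting level and local power, whether or not the errors are Gaussian. In particular, this holds under (A1)--(A6) whenever the variance in \eqref{eq:VSW} is bounded away from zero, with $f$ and $\gamma$ tending to zero slowly.

\subsection{The cost of bracketing in an arbitrary design}\label{sec:width}

We next drop ({\bf B2})--({\bf B5}) entirely. Let $\bP^{(u)}$ project onto the columns selected by the lasso fit to $\y_1(u)$, and define
\[
K(s)=\sup_{|u|\le s}\E\|\bP^{(u)}-\bP\|_F^2,\qquad D(s)=\sup_{|u|\le s}\E\|(\bP^{(u)}-\bP)\w\|^2.
\]
For any sets $\M$ and $\M'$ we have $\tr(\bP_\M\bP_{\M'})\ge\tr\bP_{\M\cap\M'}$, and hence $\|\bP_\M-\bP_{\M'}\|_F^2\le|\M\triangle\M'|$. So $K$ is at most the expected number of features on which two fits disagree; features selected by both contribute nothing. The quantity $D\le1$ measures how much this disagreement affects $\x$.

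\begin{proposition}\label{prop:width}
Suppose $\beps\sim N_n(0,\sigma^2\I)$, $\nu=\sigma$ and $\omega=0$. For every $\x,\Z,\bmu$ and $\lambda$,
\[
\E(T^+-T^-)\le W\equiv\min\left\{2\sqrt{6\sigma^2K(0)+c_0},\ \min_{s\in\cS,\,s>0}\left[2sD(s)+\frac{6\sigma^2K(s)+c_s}{s}\right]\right\}.
\]
Moreover, if $|t_\lambda|>(z+z')\sigma/\sqrt{1-f}+W/\gamma'$ for some $z',\gamma'>0$, then the test in \eqref{eq:level} rejects with probability at least $\Phi(z')-\gamma-\gamma'$.
\end{proposition}

Thus in every design the test detects values of $t_\lambda$ of order $\sigma\sqrt{1+K(0)}$, with no further factor depending on $n$ or $d$. If $K(s)\lesssim\kappa$ and $D(s)\le\rho^2$ for $s$ up to order $\sigma\sqrt\kappa/\rho$, where $\kappa^{-1/2}\le\rho\le1$, this improves to $\sigma\rho\sqrt\kappa$. Neither $\kappa$ nor $\rho$ has to be known.

\subsection{Assessing the need for a correction}\label{sec:sharp}

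We first show that ({\bf B4}) is sharp. Let the errors be Gaussian, fix $\lambda$, and let $m=d-1\to\infty$ with $m\le n-2$. Take orthonormal vectors $\bu_*,\bu_1,\dots,\bu_m$ orthogonal to $\mathbf{1}_n$, and for $0<\rho\le1/2$ set
\[
\z_j=\sqrt n\,\bu_j,\qquad \w=\frac{\rho}{\sqrt m}\sum_j\bu_j+\sqrt{1-\rho^2}\,\bu_*,\qquad \bmu=\lambda\sum_j\z_j+c\,\bu_*,
\]
with $c$ chosen so that $\w^T\bmu=0$. Then $\bb^0=\mathbf 0$ and $H_{0,\lambda}$ holds. With every feature in $\B$, conditions ({\bf B1})--({\bf B3}) hold, and the expression in ({\bf B4}) equals $m\rho^2$. The lasso is soft thresholding here, and $\min_j\bu_j^T\beps>-2\sqrt n\lambda$ with probability tending to one. On that event,
\[
T_\lambda=\w^T\beps-\frac{\rho}{\sqrt m}\sum_{j=1}^m(\bu_j^T\beps)_+.
\]
If $m\rho^2\to L<\infty$, the law of large numbers gives $T_\lambda/\sigma\to_dN(-\sqrt{L/(2\pi)},1)$. So \eqref{eq:VSW} holds when $L=0$, although about half of the features are wrongly selected, and it fails for every $L>0$. If $m\rho^2\to\infty$, then $T_\lambda\to_p-\infty$. The original test then has type-I error tending to one, even if its variance is replaced by the upper bound $\sigma^2$.

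One might hope that a different statistic could remove this bias at no cost in power. Our last result rules this out.

\begin{proposition}\label{prop:lower}
In the setting of Proposition~\ref{prop:width}, let $m\ge4$ be an integer and $\kappa=m\log m$. Suppose $d=m^3+1$, $n\ge m^3+3$, $n\lambda^2\ge72\sigma^2\log(m)/f$ and $\kappa^{-1/2}\le\rho\le1/2$. There are a centered design $(\x,\Z)$ and a mean $\bmu_0$ in its column space with the following properties.
\begin{itemize}
\item[(a)] At $\bmu_0$ we have $t_\lambda\ge\sigma\rho\sqrt\kappa/4$. Yet every test of $H_{0,\lambda}$, randomized or not, that has level $\alpha_0$ over the linear model has power at most $\alpha_0+m^{-1/4}$ at $\bmu_0$.
\item[(b)] At $\bmu_0$ we have $K(s)\le C\kappa$ and $D(s)\le\rho^2$ for $0\le s\le2\sigma\sqrt\kappa/\rho$, and $W\le C_\gamma\sigma\rho\sqrt\kappa$. Here $C$ is universal and $C_\gamma$ depends only on $\gamma$.
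\end{itemize}
\end{proposition}

Hence the rate $\sigma\rho\sqrt\kappa$ is optimal in the worst case, up to a constant. Taking $\rho=1/2$ shows the same for the rate $\sigma\sqrt{1+K(0)}$.

\section{Extension to other penalties and to confidence sets}\label{sec:ext}

\citet{VSW} left open the choice of a reference distribution for sparsity-inducing penalties other than the lasso. Proposition~\ref{prop:main} supplies a valid test for the convex ones, including the elastic net and the group lasso. Its proof uses nothing about $\bP$ except that it is an orthogonal projection determined by $\y_0$, so $\bP$ can be adapted to the penalty. We do not claim that the bracket is short for these penalties, and the argument does not cover non-convex penalties such as SCAD.

For a confidence set, apply the test to $\y-a\x$ and retain those $a$ that are not rejected. Since $T(\bmu-a_\lambda\x)=0$, inequality \eqref{eq:level} shows that this set covers $a_\lambda$ with probability at least $1-2\Phi(-z)-\gamma$.

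\section{Discussion}\label{sec:disc}

We have shown that the error in the normal approximation to the penalized score statistic can be bounded from the data. Stability of the selected model is then no longer needed for the level of the test, and affects only its power.

Some limitations remain. The finite-sample guarantee needs homoscedastic Gaussian errors and a bound on $\sigma$; for other errors we have only Proposition~\ref{prop:clt}. Proposition~\ref{prop:width} assumes that $\sigma$ is known, and Proposition~\ref{prop:lower} gives optimality in the worst case, not at each design. The test is randomized, although the randomization is asymptotically negligible under Proposition~\ref{prop:clt}(b). We have not optimized the constants $c_s$ or studied the test numerically. Finally, as with the original test, a rejection is evidence about $a_\lambda$, which may differ from the regression coefficient $\alpha$.

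\appendix
\section{Appendix: Technical Proofs}

We begin with four deterministic lemmas, and then prove the propositions in order. The first two lemmas hold for every convex penalty.

\begin{lemma}\label{lem:firm}
Let $\bP$ be any orthogonal projection, $\bH=2\bP-\I$ and $G(\bv)=\bP\bv-\Z\hat\bb(\bv)$. Then \eqref{eq:firm} holds for all $\bv,\bv'$.
\end{lemma}

\begin{proof}
Let $\bh=\bv-\bv'$ and $\be=G(\bv)-G(\bv')$. The residuals differ by $(\I-\bP)\bh+\be$, and the fitted values differ by $\bP\bh-\be$. Since $\Z^TR(\bv)\in n\lambda\,\partial J(\hat\bb(\bv))$ and $\partial J$ is monotone,
\[
0\le\{(\I-\bP)\bh+\be\}^T(\bP\bh-\be)=\bh^T\bH\be-\|\be\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bracket}
Let $\bm\in\mathbb{R}^n$, $s\in\cS$, $0\le\pi\le\omega$ and $0\le\pi'\le1-\pi$. With $\pi''=1-\pi-\pi'$, define
\[
\bet_1=\pi\y_0+\pi'\y_1+\pi''\y_2-\bm,\quad
\bet_2=\pi\y_0+\pi''\y_1+\pi'\y_2-\bm,\quad
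\bet_0=\frac{\bet_1+\bet_2}2,
\]
and $\be_k=G(\y_k(s))-G(\bm)$. If
\begin{equation}\label{eq:event}
\bet_k^T\bH\be_k\le\sqrt{c_s}\,\|\be_k\|\qquad\text{for }k=0,1,2,
\end{equation}
then $T(\bm)+\w^T(\I-\bP)\bet_0\in I_s$.
\end{lemma}

\begin{proof}
Since $\bH$ is symmetric and $\bH^2=\I$, Lemma~\ref{lem:firm} gives $\|\be_k\|^2-s\w^T\be_k\le(\y_k-\bm)^T\bH\be_k$. By \eqref{eq:event}, $2\bet_k^T\bH\be_k\le\|\be_k\|^2+c_s$. With $\bh_k=\y_k-\bm-\bet_k$, it follows that
\begin{equation}\label{eq:each}
\|\be_k\|^2-2s\w^T\be_k\le2\bh_k^T\bH\be_k+c_s.
\end{equation}
We average \eqref{eq:each} with weights $\pi_0=\pi$ and $\pi_1=\pi_2=(1-\pi)/2$. Note that
\begin{align*}
\bh_0&=\pi_1(\y_0-\y_1)+\pi_2(\y_0-\y_2),\\
\bh_1&=\pi(\y_1-\y_0)+\pi''(\y_1-\y_2),\\
\bh_2&=\pi(\y_2-\y_0)+\pi''(\y_2-\y_1).
\end{align*}
Collecting the terms in pairs, and using $\Delta_{kl}(s)\ge0$, we find
\[
2\sum_k\pi_k\bh_k^T\bH\be_k=(1-\pi)\left[\pi\{\Delta_{01}(s)+\Delta_{02}(s)\}+\pi''\Delta_{12}(s)\right]\le\Delta(s).
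\]
Let $U=\sum_k\pi_k\w^T\be_k$. As $\|\w\|=1$, Jensen's inequality gives $U^2\le\sum_k\pi_k\|\be_k\|^2$. Therefore
\begin{equation}\label{eq:ball}
(U-s)^2\le s^2+\Delta(s)+c_s.
\end{equation}
Next, $T(\bv)=\w^TG(\bv)+\w^T(\I-\bP)\bv$ and $(\I-\bP)\bH=-(\I-\bP)$, so
\begin{equation}\label{eq:Sk}
S_k(s)=T(\bm)+\w^T(\I-\bP)(\y_k-\bm)+\w^T\be_k.
\end{equation}
Since $\sum_k\pi_k(\y_k-\bm)=\bet_0$, averaging \eqref{eq:Sk} yields
\[
T(\bm)+\w^T(\I-\bP)\bet_0=\{\bar S(s)-s\}+\pi\{S_0(s)-\bar S(s)\}-(U-s).
\]
The claim follows from \eqref{eq:ball} and $\pi\le\omega$.
\end{proof}

The next two lemmas concern the lasso, with $\Lambda,\delta_*>0$. Let $\bV=\bP_\F-\bP_\cC$, which is a projection of rank $|\B|$, and let $\rho_\B=\|\bV\w\|$. For $j\in\cC$, let $\bg_j$ be the column of $\Z_\F(\Z_\F^T\Z_\F)^{-1}$ that corresponds to feature $j$, so that $\|\bg_j\|^2\le1/(n\Lambda)$. Define the seminorm
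\[
Q(\bh)=\max\left\{\max_{j\in\cC}\frac{|\bg_j^T\bP_\cC\bh|+\|\bg_j\|\|\bV\bh\|}{b_*},\
\max_{j\notin\F}\frac{|\z_j^T(\I-\bP_\F)\bh|+\sqrt n\|\bV\bh\|}{n\lambda\delta_*}\right\},
\]
where an empty maximum is zero, and let $\cU=\{\bmu+\bh:Q(\bh)<1\}$.

\begin{lemma}\label{lem:witness}
For $\bv\in\cU$, the lasso solution is unique, has the signs of $\bb^0$ on $\cC$, and vanishes outside $\F$.
\end{lemma}

\begin{proof}
We use a primal-dual witness \citep{Wain} in which the signs on $\B$ are left free. Write $\bv=\bmu+\bh$. Among vectors supported on $\F$, let $\tilde\bb$ minimize
\[
\|\bv-\Z\bb\|^2/(2n)+\lambda(\btau_\cC^T\bb_\cC+\|\bb_\B\|_1).
\]
When $\bh=\mathbf 0$, the minimizer is $\bb^0$. Let $\bh'=\Z(\tilde\bb-\bb^0)$ be the change in the fit and $\bh''=\bh-\bh'$ the change in the residual. Then $\bP_\F\bh'=\bh'$. The optimality conditions give $\bP_\cC\bh''=\mathbf 0$ and, by monotonicity of the subdifferential, $(\bh')^T\bh''\ge0$. Hence
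\[
\bh'=\bP_\cC\bh+\bV\bh',\qquad\bh''=(\I-\bP_\F)\bh+\bV\bh'',\qquad(\bV\bh')^T\bV\bh''\ge0.
\]
Because $\bV\bh'$ and $\bV\bh''$ sum to $\bV\bh$, each has norm at most $\|\bV\bh\|$. Now $Q(\bh)<1$ gives $|\tilde b_j-b_j^0|=|\bg_j^T\bh'|<b_*$ for $j\in\cC$, and
\[
|\z_j^T(\bv-\Z\tilde\bb)|\le n\lambda(1-\delta_*)+|\z_j^T\bh''|<n\lambda\qquad\text{for }j\notin\F.
\]
So $\tilde\bb$ satisfies the optimality conditions of the full lasso. Any other solution has the same residual, and therefore vanishes outside $\F$. It equals $\tilde\bb$ because $\Z_\F$ has full column rank.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\cC\subseteq\M\subseteq\F$, and define $G$ and $\bH$ using $\bP_\M$. For $\bv,\bv'\in\cU$, let $\bh=\bv-\bv'$ and $\be=G(\bv)-G(\bv')$. Then
\[
|\w^T\be|\le\rho_\B\|\bV\bh\|\qquad\text{and}\qquad\bh^T\bH\be\le\|\bV\bh\|^2.
\]
In addition, $|\w^T(\bP_\M-\bP_\A)\bh|\le\rho_\B\|\bV\bh\|$ for every $\bh\in\mathbb{R}^n$.
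\end{lemma}

\begin{proof}
By Lemma~\ref{lem:witness}, $\be$ lies in the span of $\Z_\F$, and $\Z_\cC^TR(\bv)=n\lambda\btau_\cC=\Z_\cC^TR(\bv')$. Since $\be=R(\bv)-R(\bv')-(\I-\bP_\M)\bh$, we get $\bP_\cC\be=\mathbf 0$, and so $\be=\bV\be$. Projections onto nested subspaces commute, so $\bH$ commutes with $\bV$. Lemma~\ref{lem:firm} now gives $\|\be\|^2\le\bh^T\bH\be\le\|\bV\bh\|\|\be\|$, which implies the first two bounds. For the last, $\bP_\M-\bP_\cC$ and $\bP_\A-\bP_\cC$ project onto subspaces of the range of $\bV$, and a difference of two projections has operator norm at most one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For (a), apply Lemma~\ref{lem:bracket} with $(\bm,\pi,\pi')=(\bar\y,0,1/2)$. When $\omega=f$, apply it also with $(\bm,\pi,\pi')=(\y,f,(1-f)/2)$, noting that $\y=f\y_0+(1-f)\bar\y$. In both cases every $\bet_k$ is zero, so \eqref{eq:event} holds for all $s$.

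For (b), let $a=\nu^2-\sigma^2$, $v_0=\nu^2/f$ and $v_1=v_2=\nu_1^2$. The vectors $\y_0,\y_1,\y_2$ are jointly normal with mean $\bmu$, and their definitions give
\[
\operatorname{cov}(\y_k,\y_l)=(v_k1\{k=l\}-a)\I.
\]
So if $\sum_k\theta_k=1$, the covariance of $\sum_k\theta_k\y_k$ with $\y_l$ is $(\theta_lv_l-a)\I$. In Lemma~\ref{lem:bracket} we take
\[
\bm=\bmu,\qquad\pi=a/v_0=f(1-\sigma^2/\nu^2)\le\omega,\qquad\pi'=a/v_1\le(1-f)/2.
\]
With these choices, $\bet_k$ is uncorrelated with $(\y_0,\y_k)$, and hence independent of it, for $k=0,1,2$. The covariance matrix of both $\bet_1$ and $\bet_2$ is $\pi''(\pi''\nu_1^2-a)\I\preceq\nu_1^2\I$. Also
\[
\bet_0=\beps-\frac{\sigma^2}{\nu^2}\sqrt{\frac f{1-f}}\,\bxi_0
\]
has covariance matrix $\sigma_*^2\I$, where $\sigma_*^2=\sigma^2+\sigma^4f/\{\nu^2(1-f)\}\le\sigma^2/(1-f)\le\nu_1^2$.

The vector $\bH\be_k$ is a function of $(\y_0,\y_k)$. Conditionally on this pair, $\bet_k^T\bH\be_k$ is thus normal with mean zero and variance at most $\nu_1^2\|\be_k\|^2$. Using $\Phi(-u)\le e^{-u^2/2}/2$ for $u\ge0$, the probability that \eqref{eq:event} fails for some $s\in\cS$ is at most
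\[
\sum_{s\in\cS}\frac32\exp\left(-\frac{c_s}{2\nu_1^2}\right)\le\frac{3\gamma}{10}\left(1+2\sum_{j\ge1}2^{-j}\right)<\gamma.
\]
Outside this event, $T^*=t_\lambda+\w^T(\I-\bP)\bet_0$ lies in every $I_s$. It has the stated conditional distribution because $\bet_0$ is independent of $\y_0$. Finally, $|\tilde T_\lambda|\le|T^*|$ whenever $T^*$ is in the bracket, which gives \eqref{eq:level}.
\end{proof}

The next two proofs use the following consequence of $\sqrt{s^2+u}\le s+u/(2s)$. For positive $s\in\cS$,
\begin{equation}\label{eq:ends}
\bar S(-s)-r(-s)\le T^-\le T^+\le\bar S(s)+r(s),
\end{equation}
where $r(s)=\{\Delta(s)+c_s\}/(2|s|)+\omega|S_0(s)-\bar S(s)|$. The middle inequality holds because the bracket is never empty.

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
For unit vectors $\bu_1,\dots,\bu_M$, the sub-Gaussian maximal inequality gives $\E\max_j|\bu_j^T\beps|=O(\sqrt{\log(M+1)})$. Also $\E\|\bV\beps\|^2=\sigma^2|\B|$. Hence $\E Q(\beps)=O(\sqrt{\Gamma_n})$, and $\y\in\cU$ with probability tending to one. On this event, Lemma~\ref{lem:local} with $\M=\A$ gives
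\[
|T_\lambda-t_\lambda-\br^T\beps/\sqrt n|\le\rho_\B\|\bV\beps\|.
\]
By ({\bf B4}), the right side is $o_p(\|\br\|/\sqrt n)$. By ({\bf B2}), $\br^T\beps/(\sigma\|\br\|)$ is either exactly standard normal or converges to it by the Lindeberg--Feller theorem. This proves the first claim. Since $\rho_\B=0$ when $\B$ is empty, Lemma~\ref{lem:local} also gives
\begin{equation}\label{eq:var}
|\w^T(\bP_\M-\bP_\A)\w|\le\rho_\B^2\le|\B|\rho_\B^2=o(\|\br\|^2/n)
\end{equation}
uniformly over $\cC\subseteq\M\subseteq\F$. Together with Lemma~\ref{lem:witness}, this completes (a).

For (b), note that $\zeta_n^2\le\Gamma_n/\log2$. So ({\bf B3})--({\bf B5}) imply
\[
\varepsilon_n\equiv(|\B|+1)(\zeta_n+\rho_\B^2)+1/n\to0.
\]
The number $(|\B|+1)/\sqrt{\varepsilon_n}$ tends to infinity, and is eventually below $n^2$ because $|\B|\le n$. We can therefore choose a positive $s=s_n\in\cS$ within a factor of two of $\nu(|\B|+1)/\sqrt{\varepsilon_n}$. Then
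\[
s\zeta_n\to0,\qquad s\rho_\B^2\to0,\qquad(|\B|+c_s)/s\to0,
\]
provided that $\log(1/\gamma)=o(s_n)$. This proviso is the sense in which $\gamma$ must decrease slowly.

The bound on $\E Q(\beps)$ applies equally to $\bxi_0$ and $\bxi$, and $Q(\bH\w)\le2\zeta_n$. Thus
\[
Q(\y_k(u)-\bmu)\le O_p(\sqrt{\Gamma_n/f})+2s\zeta_n=o_p(1)\qquad\text{for }u\in\{0,\pm s\},\ k=0,1,2.
\]
We may work on the event that these nine outcomes lie in $\cU$. There $\bP=\bP_\M$ for some $\cC\subseteq\M\subseteq\F$, so \eqref{eq:var} gives the claim about the variance. By \eqref{eq:Sk} with $\bm=\bmu$, Lemma~\ref{lem:local} and $\|\bV\bH\w\|=\rho_\B$,
\begin{align*}
|S_k(\pm s)-t_\lambda-\br^T(\y_k-\bmu)/\sqrt n|&\le2\rho_\B\|\bV(\y_k-\bmu)\|+s\rho_\B^2,\\
\Delta_{kl}(\pm s)&\le\|\bV(\y_k-\y_l)\|^2.
\end{align*}
Here $\|\bV(\y_k-\bmu)\|^2$ is $O_p(|\B|)$ for $k=1,2$, and $O_p(|\B|/f)$ for $k=0$. Moreover, $\br^T(\bar\y-\y)/\sqrt n=O_p(\sqrt f)$ and $\br^T(\y_0-\bar\y)/\sqrt n=O_p(1/\sqrt f)$. Using $\omega\le f$ and the expansion of $T_\lambda$ from (a), we obtain
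\[
\bar S(\pm s)=T_\lambda+o_p(1),\qquad\Delta(\pm s)=O_p(|\B|),\qquad\omega|S_0(\pm s)-\bar S(\pm s)|=O_p(\sqrt f).
\]
Substituting into \eqref{eq:ends} finishes the proof.
\end{proof}

The remaining proofs rely on two published facts. First, the lasso fit $\bv\mapsto\Z\hat\bb(\bv)$ is Lipschitz for every $\Z$. Outside a Lebesgue null set it is differentiable, and its Jacobian is the projection onto the span of the active columns of any solution \citep[proof of Theorem~2]{TT}. Second, if $\beps'\sim N_n(0,v\I)$ and $F:\mathbb{R}^n\to\mathbb{R}^n$ is Lipschitz, then $\E[(\beps')^TF(\beps')]=v\,\E\tr\nabla F(\beps')$ \citep{Stein}.

\begin{proof}[Proof of Proposition~\ref{prop:width}]
Since $\nu=\sigma$, the vectors $\y_0,\y_1,\y_2$ are independent, and the last two are $N_n(\bmu,\nu_1^2\I)$. For each $u$, the Jacobian of $G$ at $\y_1(u)$ is almost surely $\bP-\bP^{(u)}$. Expanding $(\bP-\bP^{(u)})\bH=\bP-2\bP^{(u)}\bP+\bP^{(u)}$ shows that
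\[
\tr\{(\bP-\bP^{(u)})\bH\}=\|\bP^{(u)}-\bP\|_F^2,\qquad
\w^T(\bP-\bP^{(u)})\bH\w=\|(\bP^{(u)}-\bP)\w\|^2.
\]
We condition on $\y_0$. Independence, Stein's identity and the first equality give
\[
\E\Delta(s)=2\E[(\y_1-\bmu)^T\bH G(\y_1(s))]=2\nu_1^2\E\|\bP^{(s)}-\bP\|_F^2\le6\sigma^2K(|s|).
\]
By \eqref{eq:Sk}, $S_1(s)-S_1(-s)=\w^T\{G(\y_1(s))-G(\y_1(-s))\}$. Integrating along the segment, and using Fubini's theorem and the second equality, we get for $s>0$
\[
\E[\bar S(s)-\bar S(-s)]=\int_{-s}^s\E\|(\bP^{(u)}-\bP)\w\|^2\,du\le2sD(s).
\]
The bounds with $s>0$ now follow from \eqref{eq:ends}. The other bound follows from Jensen's inequality, since $I_0$ has length $2\sqrt{\Delta(0)+c_0}$.

For the power, suppose $t_\lambda>0$; the other case is symmetric. By Proposition~\ref{prop:main} and Markov's inequality, the three events
\[
T^*\ge t_\lambda-z'\sigma/\sqrt{1-f},\qquad T^*\le T^+,\qquad T^+-T^-\le W/\gamma'
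\]
occur together with probability at least $\Phi(z')-\gamma-\gamma'$. They imply $T^->z\sigma/\sqrt{1-f}$, so the test rejects.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $\ell=\sqrt n\lambda$, $\tilde\Z=\Z/\sqrt n$ and $\bth=\sqrt n\,\bb$, so that the lasso minimizes $\|\bv-\tilde\Z\bth\|^2/2+\ell\|\bth\|_1$. Take orthonormal vectors $\bu_*,\bu_0,\bu_1,\dots,\bu_{m^3}$ orthogonal to $\mathbf 1_n$, and set
\[
\tilde\z_j=m^{-1/2}\bu_0+(1-1/m)^{1/2}\bu_j,\qquad\w=\rho\bu_0+(1-\rho^2)^{1/2}\bu_*.
\]
Let $h=\sigma\sqrt{\log(m)/2}$ and $\theta_0=h\sqrt{1-1/m}/(2-1/m)$, so that $h/\sqrt8\le\theta_0\le h\le\ell$. For each set $\M$ of $m$ features, define
\[
\bmu_0=\ell\sqrt m\,\bu_0+c\,\bu_*,\qquad\bmu_\M=\bmu_0+h\sum_{j\in\M}\bu_j,
\]
where $c$ is chosen so that $\w^T\bmu_0=\rho\theta_0\sqrt m$.

We first prove (a). Since $\tilde\z_j^T\bmu_0=\ell$ for all $j$, the lasso solution at $\bmu_0$ is zero. Thus $T(\bmu_0)=\rho\theta_0\sqrt m\ge\sigma\rho\sqrt\kappa/4$. At $\bmu_\M$, the solution equals $\theta_0$ on $\M$ and zero elsewhere. Indeed, the resulting residual has inner product $\ell$ with $\tilde\z_j$ for $j\in\M$, and $\ell-\theta_0\in[0,\ell]$ for $j\notin\M$. Hence $T(\bmu_\M)=\w^T\bmu_0-\rho\theta_0\sqrt m=0$, and every $\bmu_\M$ satisfies the null hypothesis.

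We now use the standard sparse mixture argument \citep[see e.g.][]{Baraud}. Divide the features into $m$ blocks of size $m^2$, and form $\M$ by choosing one feature uniformly and independently from each block. If $\M'$ is an independent copy, the chi-squared divergence of the resulting mixture from $N_n(\bmu_0,\sigma^2\I)$ is
\[
\E\exp(h^2|\M\cap\M'|/\sigma^2)-1=\left(1+\frac{\sqrt m-1}{m^2}\right)^m-1\le2m^{-1/2}.
\]
The total variation distance is therefore at most $m^{-1/4}$.

To place the means in the linear model, project them onto the column space of $(\x,\Z)$. This leaves $\x^T\bmu$ and $\Z^T\bmu$ unchanged, and hence also $t_\lambda$, $K$ and $D$. It cannot increase the total variation distance, because data with the projected mean can be generated by projecting $\y$ and adding fresh noise in the orthogonal complement. A test of level $\alpha_0$ rejects with probability at most $\alpha_0$ under the mixture, so (a) follows.

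We turn to (b), for which we may use the unprojected $\bmu_0$. Let $\bP_\Z$ project onto the span of $\Z$. Then $\|\bP_\Z\w\|\le\rho$, which gives $D(s)\le\rho^2$. Since $\|\bP^{(u)}-\bP\|_F^2\le\rank\bP^{(u)}+\rank\bP$, it is enough to bound these two expected ranks. Both $\y_0$ and, conditionally on $\y_0$, the outcome $\y_1(u)$ have the form $\bmu_0+\bg+\beps'$, where $\bg$ is non-random and
\[
\beps'\sim N_n(0,v\I),\qquad\sigma^2\le v\le\sigma^2/f,\qquad\|\bP_\Z\bg\|\le g_0\equiv2\sigma\sqrt\kappa.
\]
The last bound holds for $|u|\le2\sigma\sqrt\kappa/\rho$, because $\bH$ commutes with $\bP_\Z$.

Let $\bth$ be the lasso solution at such an outcome, and $\bth_-$ its negative part. Put $L=\|\tilde\Z\bth\|$, $X=(\beps')^T\tilde\Z\bth$ and $M=\|\tilde\Z^T\beps'\|_\infty$. By Stein's identity, the expected rank is $\E X/v$. Multiplying the optimality conditions by $\bth$ gives
\begin{equation}\label{eq:kkt}
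L^2+2\ell\|\bth_-\|_1=X+\bg^T\tilde\Z\bth\le X+g_0L.
\end{equation}
Also $\sum_j\theta_j=\sqrt m\,\bu_0^T\tilde\Z\bth\le\sqrt mL$, so $X\le M\|\bth\|_1\le M\sqrt mL+2M\|\bth_-\|_1$. When $M\le\ell/2$, this and \eqref{eq:kkt} yield
\[
X\le(2M\sqrt m+g_0)L-L^2\le(2M\sqrt m+g_0)^2/4.
\]
Since $\E M^2\le Cv\log m$, the right side has expectation at most $Cv\kappa$.

The event $M>\ell/2$ has probability at most $2m^3e^{-\ell^2/(8v)}\le2m^{-6}$. In all cases \eqref{eq:kkt} gives $L\le\|\bP_\Z\beps'\|+g_0$, so $X\le\|\bP_\Z\beps'\|(\|\bP_\Z\beps'\|+g_0)$. By the Cauchy--Schwarz inequality, this event contributes at most $C(vm^3+g_0^2)m^{-3}\le C'v$ to $\E X$. This proves $K(s)\le C\kappa$.

Finally, $\cS$ contains a point $s\in[\sigma\sqrt\kappa/\rho,\,2\sigma\sqrt\kappa/\rho]$. As $s\le2\sigma\kappa$, we have $c_s\le C_\gamma\sigma^2\kappa$. Inserting this $s$ in the definition of $W$ gives $W\le C_\gamma\sigma\rho\sqrt\kappa$.
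\end{proof}

\end{document}
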